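# One Neuron Is Enough: Optimal Residual Feedback from Weak Teachers under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study student–teacher regression in which labels reach the student only through a biased teacher that is refitted to residuals. The residual-as-teacher (RaT) method of Yamamoto and Wainwright is minimax optimal for certain kernel pairs, and they asked what happens for other pairs. We show that a relaxed form of RaT obeys an explicit risk bound for black-box nonlinear students and teachers. As a consequence, a fixed teacher consisting of one stump or one ReLU neuron yields the exact minimax rate $n^{-2s/(2s+d)}$, for arbitrarily large smoothness $s$. The source and target densities are unknown and need only be bounded above and below. Soft matching to the same teacher is inconsistent. We also examine when relaxation can be dropped. Among norm-penalized linear models, unrelaxed RaT is stable under every shift if and only if student and teacher use proportional Hilbert norms. When the density ratio is smooth, however, unrelaxed RaT with one neuron is again minimax optimal.

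## 1 Introduction

In distillation, a student model learns from the outputs of a teacher and never consults the labels [HVD15]. Under *soft matching* (SM), the student regresses on the teacher's predictions, so whatever the teacher misses is lost. Yamamoto and Wainwright [YW26a] proposed fitting the teacher to the student's residuals on source data, and using that fit to correct the student on target data. They proved that this RaT procedure can be minimax optimal with a teacher whose bias does not decrease with the sample size.

Their optimality theorem concerns two ridge estimators with a common kernel and commuting covariances. Their experiments use stumps, shallow boosting and very small networks. They leave open both optimality for non-kernel pairs and a general description of the student–teacher interaction. The difficulty is that the teacher works in the source inner product and the student in the target one. RaT therefore has no evident objective function, and a nonlinear teacher cannot be diagonalized.

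**Related work:** Boosting a fixed *linear* smoother can achieve minimax rates [BY03]. For nonlinear dictionaries, relaxed greedy algorithms have rates governed by the convex hull of the dictionary [BCDD08]. Our update shrinks such an ensemble toward the student's fit, as in regularization by denoising [REM17]. TILT [YW26b] also supplements the student with an auxiliary function. It optimizes both jointly on labeled data, and its nonparametric rate depends on the smoothness of a relative density ratio.

Making residuals nearly orthogonal to a test family is a classical route to near-optimal rates, using test functions normalized at every scale [Nem00]. For density estimation with halfspaces as the test family, Gerber et al. [GJPS23] obtain the minimax exponent with $d$ replaced by $d+1$. These estimators minimize a discrepancy, and no shift is involved.

**Our contributions:**

- Theorem 1 bounds the error of relaxed RaT for general pairs and designs, without assuming linearity, convexity or continuity.
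- Theorem 2 gives exact minimax rates for one-neuron teachers, with no regularity assumed of the shift. Up to logarithms, tree teachers are also optimal on Besov classes for which all linear estimators, hence all kernel pairs, are suboptimal.
- Theorem 3 shows that the common Hilbert norm in [YW26a] is necessary for unrelaxed RaT to be stable under all shifts.
- Theorem 4 proves optimality of unrelaxed RaT with a one-neuron teacher under smooth shifts.

**Paper organization:** Section 2 defines the model and the method. Section 3 states the results, Section 4 proves them, and Section 5 discusses their limits.

## 2 Problem and method formulation

### 2.1 Source/target data and weak teachers

The source data are $y_i=f^*(x_i)+w_i$ for $i\le n$, and the unlabeled target covariates are $\tilde x_1,\dots,\tilde x_m$. We write $P_n,Q_m$ for the two empirical measures and $\langle\cdot,\cdot\rangle_n,\langle\cdot,\cdot\rangle_m$ for their inner products. In the following definitions, a function is identified with its values at the $n+m$ covariates.

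Let $\mathcal A$ be a class of *atoms*, meaning functions bounded by one. Let $\|\cdot\|_{\mathcal A}$ be the gauge of its closed absolutely convex hull. A *benchmark* is a closed symmetric convex subset $\mathcal B$ of that hull, with gauge $\|\cdot\|_{\mathcal B}$. For $e\in\mathbb R^n$, set
$$\|e\|_*=\sup_{v\in\mathcal B}\langle e,v\rangle_n\ \le\ \|e\|_{\mathcal A^*}=\sup_{a\in\mathcal A}|\langle e,a\rangle_n|\ \le\ \|e\|_n .$$

We use two benchmarks. The *best-atom* benchmark is the whole hull. Given a distribution on atoms, the *random-atom* benchmark is $\{\mathbb E_a[c(a)a]:\mathbb E_ac(a)^2\le1\}$, for which $\|e\|_*^2=\mathbb E_a\langle e,a\rangle_n^2$.

A teacher is a map $\mathcal T$ from responses to functions. For $\kappa\in(0,1]$, we call it **$\kappa$-weak** if, for every $e$, the output $g=\mathcal T(e)$ satisfies
$$\langle e,g\rangle_n\ \ge\ \kappa\big(\|e\|_*^2+\|g\|_{\mathcal A}^2\big).\tag{1}$$

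For example, fix $\lambda,\alpha>0$. Suppose the teacher finds an atom with $|\langle e,a\rangle_n|\ge\alpha\|e\|_*$ and returns any $g$ such that
$$\|e-g\|_n^2+\lambda\|g\|_{\mathcal A}^2\le\min_c\{\|e-ca\|_n^2+\lambda c^2\}.$$
Expanding the squares gives (1) with $\kappa=\frac12\min\{\lambda,\alpha^2/(1+\lambda)\}$. This covers a single ridge-penalized stump or neuron, and any further training that lowers the penalized loss. Taking $\mathcal A$ to be an RKHS ball, it also covers kernel ridge regression with fixed $\lambda$. Under the random-atom benchmark, the chosen atom need only be comparable to an average one.

### 2.2 Relaxed residual-as-teacher

A student is a map $\mathcal S$ that receives the target values of a function and returns a function. Fix a stepsize $\eta$ and a relaxation parameter $\omega\in(0,1]$.

> **Relaxed RaT.** Start from $F^0=f^0=\mathcal S(0)$. For $k=0,1,\dots$, set
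> $$g^k=\mathcal T\big(F^k(x_1^n)-y\big),\qquad G^k=F^k-\eta g^k,$$
> $$f^{k+1}=\mathcal S(G^k),\qquad F^{k+1}=(1-\omega)G^k+\omega f^{k+1}.$$

The deployed predictor is $f^k$. When $\omega=1$ and $\mathcal S$ is a proximal map, this is the algorithm of [YW26a]. When $\omega<1$, the working function $F^k$ temporarily retains corrections that the student did not adopt. In either case, the student sees neither the labels nor the source covariates. The SM estimate is $\mathcal S(\mathcal T(y))$.

## 3 Main results

### 3.1 Risk bounds for general pairs

The bound involves three quantities.

**Cost of the student's errors.** For some $A\ge1$ and $\delta\ge0$, suppose that every input $G$ admits a decomposition $\mathcal S(G)-f^*=u+r$ with
$$\|u\|_{\mathcal B}\le A\big(\|G-f^*\|_m+\delta\big),\qquad \|r\|_m\le\delta,\qquad\|r\|_n\le\delta/\sqrt B.\tag{2}$$

**Size of the shift.** The number $B\ge1$ satisfies
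$$\|v\|_m^2\le B\big(\|v\|_n^2+\omega\|v\|_{\mathcal A}^2\big)\quad\text{for all }v.\tag{3}$$

**Noise visible to the teacher.** Define
$$\mathsf W_\omega^2=\min_{z\in\mathbb R^n}\big\{\|z\|_n^2+\omega^{-1}\|w-z\|_{\mathcal A^*}^2\big\}.$$
By duality, $\mathsf W_\omega$ is the localized width $\sup\{\langle w,v\rangle_n:\|v\|_n^2+\omega\|v\|_{\mathcal A}^2\le1\}$.

> **Theorem 1.** There are constants $c_0,C>0$, depending only on $\kappa$, with the following property. Suppose (1)–(3) hold, $\eta=\kappa$ and $\omega\le c_0/(A^2B)$. Then for every $k\ge0$,
> $$\|G^k-f^*\|_m^2\le C\Big\{\delta^2+B\,\mathsf W_\omega^2+\omega^{-1}e^{-\omega k/2}\big(\|f^*\|_m^2+\delta^2\big)\Big\}.$$

See Section 4.1 for the proof. The statement is deterministic, and it requires no early stopping. It passes to the student in two standard situations.

- If $\mathcal S$ is least squares over any class containing $f^*$, convex or not, then $\|f^{k+1}-f^*\|_m\le2\|G^k-f^*\|_m$.
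- If $\mathcal S$ is a convex proximal map, then $\|f^{k+1}-f^\dagger\|_m\le\|G^k-f^*\|_m$, where $f^\dagger=\mathcal S(f^*)$ is the student oracle.

### 3.2 Minimax rates and separation from SM

Now let $x_i\sim P$, $\tilde x_j\sim Q$ and $w_i\sim N(0,\sigma^2)$ be independent, with $m\ge n$. We assume only that $P$ and $Q$ have densities on $[0,1]^d$ with values in $[1/\Lambda,\Lambda]$. Consider three dictionaries.

| Dictionary | Atom | Order $t$ | Factor $L$ |
|---|---|---|---|
| Stumps | $\mathbf 1\{\theta\cdot x>b\}$ | $(d+1)/2$ | $1$ |
| ReLU neurons | $(\theta\cdot x-b)_+/(3\sqrt d)$ | $(d+3)/2$ | $1$ |
| Orthants (axis-aligned trees) | $\mathbf 1\{x\ge b\}$ | $d$ | $\log^{d+1}n$ |

A random stump or neuron has $(\theta,b)$ uniform on $\mathbb S^{d-1}\times[-2\sqrt d,2\sqrt d]$. A random orthant has $b$ uniform on $[-1,1]^d$. Put
$$h=\big\lceil(n/L)^{1/(2s+d)}\big\rceil^{-1},\qquad K=\lceil4\omega^{-1}\log n\rceil .$$

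Let $\mathcal F$ be any uniformly closed subset of the radius-$R$ ball of the Besov space $B^s_{p,\infty}([0,1]^d)$. Sobolev and Hölder balls are special cases. Let $\mathcal S$ be least squares over $\mathcal F$ on the target covariates. Constants may depend on $(d,s,p,R,\sigma,\Lambda,\kappa)$.

> **Theorem 2.** Suppose the teacher is $\kappa$-weak for one of these dictionaries, with the random-atom benchmark. Let $p\ge2$ and $s>\max\{d/p,\ t-d/2\}$.
>
> **(a) RaT upper bound.** Take $\eta=\kappa$ and $\omega=ch^{2t}$, where $c$ is a sufficiently small constant. For all large $n$,
> $$\sup_{f^*\in\mathcal F}\mathbb E\sup_{k>K}\|f^k-f^*\|_{L^2(Q)}^2\le C\,(L/n)^{\frac{2s}{2s+d}}.$$
> With the best-atom benchmark, the same bound holds for $1\le p<2$ in the case of orthants, and in the case of stumps when $d=1$.
>
> **(b) SM lower bound.** There is an $f^*$ in the Besov ball for which $\liminf_n\mathbb E\|\widehat f_{\rm SM}-f^*\|_m^2>0$. This holds for every penalized least-squares student whose penalty is minimized at zero, however it is tuned.

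See Section 4.2 for the proof. Over the full ball, no estimator with direct access to the labels improves on $n^{-2s/(2s+d)}$ [Sto82]. Passing the labels through one neuron therefore costs only a constant factor, and it takes $K=o(n)$ teacher calls. For $p<2$, linear estimators lose a power of $n$ [DJ98].

The teacher need only express the student's *error* to a fixed relative accuracy. At resolution $h$ this costs $A\asymp h^{-t}$. The noise admitted at that budget is $\mathsf W_\omega^2\lesssim Lh^{-d}/n$, from which the teacher's order $t$ has cancelled.

Bias also disappears when the student is mis-specified.

> **Corollary 1.** With these teachers and sampling assumptions, let $f^*$ be any continuous function and $\mathcal F$ any convex compact subset of $C([0,1]^d)$. If $\eta=\kappa$, $\omega\to0$ and $n\omega/\log^3n\to\infty$, then $\sup_{k>K}\|f^k-f^\dagger\|_m\to0$ in probability.

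### 3.3 When can relaxation be dropped?

Consider linear functions on $\mathbb R^D$, identified with their coefficient vectors. Given two norms and $\lambda,\gamma>0$, let
$$\mathcal T(e)=\arg\min_v\big\{\|e-v\|_n^2+\lambda\|v\|_T^2\big\},\qquad
\mathcal S(G)=\arg\min_\theta\big\{\|G-\theta\|_m^2+\eta\gamma\|\theta\|_S^2\big\}.$$
The source and target second-moment matrices $\Sigma,\tilde\Sigma$ are positive definite.

> **Theorem 3.** Let $D\ge3$, $\omega=1$ and $\eta\in(0,1]$.
>
> **(a)** If $\|\cdot\|_S$ and $\|\cdot\|_T$ are multiples of one Hilbert norm, then RaT converges to a unique fixed point for all $\Sigma,\tilde\Sigma,y$ and every starting point.
>
> **(b)** Otherwise, there are $\Sigma,\tilde\Sigma$ for which RaT diverges geometrically on the noiseless data $f^*=0$, $y=0$, from starting points arbitrarily close to $f^*$. For another choice of $\tilde\Sigma$, its fixed points contain an entire line.

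See Section 4.3 for the proof. The instability resembles that of off-policy temporal-difference learning [TV97]. By Theorem 1 with $\delta=0$, a small stepsize together with sufficient relaxation removes it in each of these examples.

Unrelaxed RaT does tolerate a nonlinear teacher when the shift is smooth, even if the shift is large.

> **Theorem 4.** In the sampling model of Section 3.2, let the teacher be $\kappa$-weak for stumps or ReLU neurons, with the random-atom benchmark. Let $s>t$ be an integer, $\|f^*\|_{H^s}\le R$ and $\rho=dP/dQ\in C^s([0,1]^d)$. Run RaT with $\omega=1$, $\eta=\kappa/\Lambda^2$ and
> $$\mathcal S(G)=\arg\min_f\big\{\|f-G\|_m^2+\eta\,h^{2s+2t}\|f\|_{H^s}^2\big\}.$$
> For large $n$, with probability at least $1-C/n$ over the covariates,
> $$\mathbb E_w\sup_{k\ge Ch^{-2t}\log n}\|f^k-f^*\|_m^2\le Cn^{-\frac{2s}{2s+d}}.$$

Here the constants also depend on $\|\rho\|_{C^s}$. See Section 4.4 for the proof.

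## 4 Proofs

### 4.1 Proof of Theorem 1

Let $z$ attain the minimum defining $\mathsf W_\omega$. Set $\xi=w-z$, $\tau=\|\xi\|_{\mathcal A^*}$ and $\mathcal E^2=\delta^2/B+\mathsf W_\omega^2$. Then $\|z\|_n\le\mathcal E$ and $\tau^2\le\omega\mathcal E^2$. We may assume $\omega\le1/2$.

Using (2), write $f^{k+1}-f^*=u^k+r^k$ for $k\ge-1$, where $G^{-1}=0$. Let $\bar r^0=r^{-1}$ and $\bar r^{k+1}=(1-\omega)\bar r^k+\omega r^k$. By convexity, $\bar r^k$ obeys the same bounds as $r^k$. We track
$$\Delta^k=(F^k-f^*)(x_1^n)-z,\qquad v^k=F^k-f^*-\bar r^k,\qquad V_k=\|\Delta^k\|_n^2+\tfrac{\omega}{32}\|v^k\|_{\mathcal A}^2 .$$
Fix $k$, drop the superscript, and put $N=\|g\|_{\mathcal A}$ and $U=\|u\|_{\mathcal B}$.

**Teacher step.** The teacher receives $e=\Delta-\xi$. By (1), the vector $\Delta'=\Delta-\kappa g$ satisfies
$$\|\Delta'\|_n^2\le\|\Delta\|_n^2-2\kappa^2\|e\|_*^2-\kappa^2N^2+2\kappa N\tau
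\le\|\Delta\|_n^2-2\kappa^2\|e\|_*^2-\tfrac{\kappa^2}2N^2+2\tau^2 .$$

**Student step.** We have $\Delta^{k+1}=[(1-\omega)\Delta'+\omega(r-z)]+\omega u$. Expand the square, apply convexity to the bracket, and use $\|u\|_n\le U$. This gives
$$\|\Delta^{k+1}\|_n^2\le(1-\omega)\|\Delta'\|_n^2+2\omega U\|\Delta'\|_*+2\omega\|r-z\|_n^2+2\omega^2U^2 .$$
Since $\|\Delta'\|_*\le\|e\|_*+\tau+\kappa N$, Young's inequality and the teacher step yield
$$\|\Delta^{k+1}\|_n^2\le(1-\omega)\|\Delta\|_n^2-\tfrac{\kappa^2}8N^2+C\omega^2U^2+C\omega\mathcal E^2 .$$
Next, $v^{k+1}=(1-\omega)(v-\kappa g)+\omega u$, so that $\|v^{k+1}\|_{\mathcal A}\le(1-\omega)\|v\|_{\mathcal A}+\omega(\kappa N/\omega+U)$. By convexity,
$$\omega\|v^{k+1}\|_{\mathcal A}^2\le(1-\omega)\,\omega\|v\|_{\mathcal A}^2+2\kappa^2N^2+2\omega^2U^2 .$$
Combining the last two displays,
$$V_{k+1}\le(1-\omega)V_k-\tfrac{\kappa^2}{16}N^2+C\omega^2U^2+C\omega\mathcal E^2.\tag{4}$$

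**Closing the recursion.** On the source points $v=\Delta+z-\bar r$, so (3) gives $\|v\|_m^2\le CB(V_k+\mathcal E^2)$. Since $G-f^*=v+\bar r-\kappa g$, it follows that
$$\big(\|G-f^*\|_m+\delta\big)^2\le CB(V_k+\mathcal E^2+N^2).\tag{5}$$
By (2), $\omega^2U^2\le Cc_0\,\omega(V_k+\mathcal E^2+N^2)$. For small $c_0$, inequality (4) therefore becomes
$$V_{k+1}\le(1-\omega/2)V_k-\tfrac{\kappa^2}{32}N^2+C\omega\mathcal E^2 .$$
Hence $V_k\le e^{-\omega k/2}V_0+C\mathcal E^2$. Because $V_{k+1}\ge0$, we also get $N^2\le C(V_k+\mathcal E^2)$. Finally, (2) at $G=0$ gives $V_0\le CA^2(\|f^*\|_m+\delta)^2+C\mathcal E^2$. Substituting into (5) and using $A^2B\le1/\omega$ proves the claim. ∎

### 4.2 Proof of Theorem 2

Write $\ell=0$ for stumps and $\ell=1$ for neurons, so that $\nu:=t-d/2=\ell+1/2$ in these two cases. "With high probability" means with probability at least $1-C/n$ over the covariates.

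#### 4.2.1 The shift

**Lemma 1.** With high probability, $\|v\|_m^2\le C\big(\|v\|_n^2+n^{-1}\log^3n\,\|v\|_{\mathcal A}^2\big)$ for all $v$.

*Proof.* We adapt the margin argument of [SFBL98]. Let $\mathcal C_M$ consist of the sets $\{|\sum_{i\le M}c_ia_i|>c'\}$ with $a_i\in\mathcal A$. On $n'\ge2$ points, $M$ atoms have at most $(n')^{CM}$ activation patterns. For each pattern, the sum is linear in at most $M(d+1)$ parameters. Thus $\mathcal C_M$ has shatter coefficient $\mathsf S(n')\le(n')^{CM}$.

The relative VC inequalities [BBL05, Thm. 5.1] imply that, with probability $1-\alpha$, the empirical and true mass of every set are each at most twice the other plus $C\log(\mathsf S(2n)/\alpha)/n$. Apply them to both samples with $\alpha=n^{-M}$, and use $Q\le\Lambda^2P$. With high probability,
$$Q_m(S)\le C\big(P_n(S)+M\log n/n\big)\qquad\text{for all }M\ge1,\ S\in\mathcal C_M .$$

By homogeneity and closure, it suffices to treat an absolutely convex combination $v$ of atoms. For $\epsilon\in[n^{-1/2},1]$, let $\tilde v$ be the average of $M=\lceil4\epsilon^{-2}\log n\rceil$ independent signed atoms with mean $v$. By Hoeffding's inequality, at each point $|\tilde v-v|>\epsilon$ has probability at most $2/n^2$. Taking $S=\{|\tilde v|>2\epsilon\}$ and averaging over $\tilde v$ gives
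$$Q_m(|v|>3\epsilon)\le C\Big(P_n(|v|>\epsilon)+\frac{\log^2n}{n\epsilon^2}\Big).$$
Integrate against $18\epsilon\,d\epsilon$. The range $\epsilon<n^{-1/2}$ contributes at most $9/n$. ∎

Since $2t<2s+d$, we have $\omega\ge\log^3n/n$ for large $n$. Thus (3) holds with a constant $B$.

#### 4.2.2 The student's errors

The next lemma is a dual form of the Sobolev embedding in [MSX24]; see also [GJPS23].

**Lemma 2.** For the random-atom benchmark, $\|u\|_{\mathcal B}\le C\|u\|_{H^t}$.

*Proof.* For orthants, extend $u$ boundedly to $\tilde u\in H^d(\mathbb R^d)$ supported in $(-1,2)^d$. On the cube, $u(x)=\int_{[-1,1]^d}\partial_1\cdots\partial_d\tilde u(b)\mathbf 1\{x\ge b\}\,db$, which is the required representation.

For the other dictionaries, let $\mu$ be a signed measure on the covariates, and let $\mu_\theta$ be its image under $x\mapsto\theta\cdot x$. The function $\Phi_\theta(b)=\int(\theta\cdot x-b)_+^\ell\,d\mu$ satisfies $\Phi_\theta^{(\ell+1)}=\pm\mu_\theta$. Choose a smooth cutoff $\chi$ that equals one on $[-\sqrt d,\sqrt d]$ and is supported in $I=(-2\sqrt d,2\sqrt d)$. Then $\int\varphi\,d\mu_\theta=\pm\int(\chi\varphi)^{(\ell+1)}\Phi_\theta$ for smooth $\varphi$. Hence $\|\mu_\theta\|_{H^{-\ell-1}}\le C\|\Phi_\theta\|_{L^2(I)}$.

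Since $\widehat{\mu_\theta}(\varrho)=\widehat\mu(\varrho\theta)$, polar coordinates give
$$\mathbb E_a\,\mu(a)^2\ge c\int\frac{|\widehat\mu(\zeta)|^2}{(1+|\zeta|^2)^{\ell+1}|\zeta|^{d-1}}\,d\zeta\ge c\,\|\mu\|_{H^{-t}(\mathbb R^d)}^2 .$$
The left side is the squared support function of $\mathcal B$ at $\mu$, so the claim follows by duality. ∎

For $s>d/p$, a Besov ball of fixed radius has a uniform $h^s$-net of log-cardinality at most $Ch^{-d}$ [ET96]. Apply Bernstein's inequality to the squares of the net elements, and note that $h^{-d}/n\le Ch^{2s}$. With high probability, uniformly over the ball,
$$\|v\|_n+h^s\ \asymp\ \|v\|_m+h^s\ \asymp\ \|v\|_{L^2}+h^s.\tag{6}$$

Let $v=\mathcal S(G)-f^*$. It lies in the ball of radius $2R$, and $\|v\|_m\le2\|G-f^*\|_m$. Expand $v$ in sufficiently regular orthogonal tensor-product wavelets on the cube [CDV93]. Let $u_0$ consist of the levels up to $j_0$, where $2^{-j_0}\asymp h$. Lemma 2 and (6) give
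$$\|u_0\|_{\mathcal B}\le C\|u_0\|_{H^t}\le Ch^{-t}\|v\|_{L^2}\le Ch^{-t}\big(\|G-f^*\|_m+h^s\big).$$

*Case $p\ge2$.* Take $u=u_0$. The remainder $r$ lies in a fixed Besov ball and has $\|r\|_{L^2}\le Ch^s$. By (6), both of its empirical norms are at most $Ch^s$.

*Case $p<2$.* Here $t=d$ and $\|\cdot\|_{\mathcal B}=\|\cdot\|_{\mathcal A}$. Normalize the wavelets in the sup norm and put $\iota=s-d/p>0$. The level-$j$ coefficients then satisfy $\sum_i|c_{ji}|^p\le C2^{-jp\iota}$. Form $u$ by adding to $u_0$ all terms with $j>j_0$ and $|c_{ji}|>\vartheta_j:=h^s2^{-\iota(j-j_0)}$. The remainder has $\|r\|_\infty\le C\sum_j\vartheta_j\le Ch^s$.

Each wavelet is a product of univariate functions with uniformly bounded variation, so its $\mathcal A$-norm is at most $C$. The added terms therefore have $\mathcal A$-norm at most
$$C\sum_{j>j_0}\vartheta_j^{1-p}2^{-jp\iota}\le Ch^{s-d}.$$

In both cases, (2) holds with $A=Ch^{-t}$ and $\delta=Ch^s$.

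#### 4.2.3 The noise

To avoid a logarithmic loss, we use the chaining proof of Talagrand's small-ball bound [Led96, §7].

**Lemma 3.** Let $Z$ be a standard Gaussian vector in a Euclidean space. Suppose a subset $T$ lies in the ball of radius $C_0$ and has $\epsilon$-covering numbers at most $M\epsilon^{-2d}$ for $\epsilon\le1$. For each $q\ge1$, there is a random vector $Z'$ in the same space with
$$\sup_{a\in T}|\langle a,Z-Z'\rangle|\le Cq,\qquad\mathbb E|Z'|^2\le CMe^{-q^2/2}.$$

*Proof.* Take $2^{-i}$-nets of $T$ for $i\ge0$. Link each point of a net to a nearest point of the preceding net, or to the origin when $i=0$. At level $i$ there are at most $CM4^{di}$ link vectors, each of length at most $C2^{-i}$.

Let $S$ be the closed convex set on which $|\langle l,x\rangle|\le(q+i)|l|$ for every level-$i$ link $l$. Summing along chains shows that $\sup_{a\in T}|\langle a,x\rangle|\le Cq$ on $S$. By Šidák's inequality [Sid67], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus
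$$-\log\mathbb P(Z\in S)\le C\sum_iM4^{di}e^{-(q+i)^2/2}\le CMe^{-q^2/2}.$$
The Gaussian transportation inequality $W_2^2\le2\,\mathrm{KL}$ [Tal96], applied to the law of $Z$ conditioned on $S$, gives $\mathbb E\,\mathrm{dist}(Z,S)^2\le-2\log\mathbb P(Z\in S)$. Take $Z-Z'$ to be the projection of $Z$ onto $S$. ∎

Let $h_j=2^{-j}h$, and let $J$ be the least integer with $2^J\ge\log n$. Let $\mathcal V_j$ be the tensor-product splines on the cube with mesh $h_j$ and a fixed odd degree at least $s$. These spaces are nested and have dimension at most $Ch_j^{-d}$. Let $\Pi_j$ be the orthogonal projection of $\mathbb R^n$ onto their source values.

**Lemma 4.** For stumps and neurons, the following holds with high probability for all $j\le J$. In the norm $\|\cdot\|_n$, the set $T_j=h_j^{-\nu}(I-\Pi_j)\mathcal A$ is bounded by $C$ and has $\epsilon$-covering numbers at most $Ch_j^{-d}\epsilon^{-2d}$ for $\epsilon\le1$.

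*Proof.* By Chernoff's bound, with high probability every mesh cell has $P_n$-mass at most $Ch_j^d$. Let $\beta$ be the centered cardinal B-spline of the chosen degree. The operator $\mathcal Qg(x)=\sum_{i\in\mathbb Z^d}g(h_ji)\beta(x/h_j-i)$ takes local averages and reproduces affine functions.

Suppose $g$ is affine on the regions cut out by two hyperplanes, and oscillates by at most $o$ on balls of radius $Ch_j$ centered in the cube. Then $|g-\mathcal Qg|\le o$ on the cube, and the difference vanishes outside $O(h_j^{1-d})$ cells. Hence
$$\|(I-\Pi_j)g\|_n\le C\,o\,h_j^{1/2}.\tag{7}$$
For an atom, $o\le Ch_j^\ell$, which shows that $T_j$ is bounded.

For neurons, take a $c\epsilon h_j$-net of the $d$-dimensional parameter set, and apply (7) to the difference of two nearby atoms. This gives a cover of size $C(\epsilon h_j)^{-d}$.

For stumps, halfspaces cut out $O((n')^d)$ subsets of any $n'$ points. Haussler's packing lemma [Mat99, Lemma 5.14] then bounds the $\epsilon'$-covering numbers of $\mathcal A$ in $\|\cdot\|_n$ by $C(\epsilon')^{-2d}$; for $d=1$ this is immediate. Take $\epsilon'=\epsilon h_j^{1/2}$. ∎

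The vector $\sqrt n\,w/\sigma$ is standard Gaussian for $\langle\cdot,\cdot\rangle_n$. For stumps and neurons, apply Lemma 3 to $T_0$ in the range of $I-\Pi_0$, with $q=1$, and let $z=\Pi_0w+\sigma Z'/\sqrt n$. Then $\mathbb E_w\|z\|_n^2\le Ch^{-d}/n$ and $\|w-z\|_{\mathcal A^*}^2\le Ch^{2\nu}/n$. Since $h^{2\nu}/\omega\asymp h^{-d}$, we obtain $\mathbb E_w\mathsf W_\omega^2\le Ch^{-d}/n$.

For orthants, replace each coordinate of the source points by its rank, and consider products of dyadic rank intervals. Each point lies in $O(\log^dn)$ such boxes, and each orthant is a disjoint union of $O(\log^dn)$ of them. The boxes with mass at least $h^d$ span a space of dimension $O(h^{-d}\log^dn)$. Every orthant has squared distance $O(h^d\log^dn)$ from this space.

Let $z$ be the projection of $w$ onto that space. The sample distinguishes at most $(n+1)^d$ orthants, so the Gaussian maximal inequality gives $\mathbb E_w\|w-z\|_{\mathcal A^*}^2\le Ch^dL/n$.

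For all three dictionaries, we conclude that $\mathbb E_w\mathsf W_\omega^2\le CLh^{-d}/n\le Ch^{2s}$.

#### 4.2.4 Completing the proof

**Part (a).** On the high-probability events above, Theorem 1 applies once $c$ is small enough. For $k\ge K$, its transient term is $O(1/n)$. Hence $\mathbb E_w\sup_{k>K}\|f^k-f^*\|_m^2\le Ch^{2s}$, and (6) converts this bound to $L^2(Q)$. Since $\mathcal F$ is uniformly bounded, the complementary event contributes $O(1/n)$.

**Part (b).** Condition (1) gives $\|\mathcal T(y)\|_m\le\|\mathcal T(y)\|_{\mathcal A}\le\|y\|_{\mathcal A^*}/\kappa$. Comparing the student's objective with its value at zero then gives $\|\widehat f_{\rm SM}\|_m\le2\|y\|_{\mathcal A^*}/\kappa$.

The class $\mathcal A$ is totally bounded in $L^2(P)$, so the Riemann–Lebesgue lemma holds uniformly over it. We may therefore choose $f^*$ to be a small multiple of a fixed high-frequency sinusoid such that $\sup_a|P(af^*)|\le\kappa\|f^*\|_{L^2(Q)}/8$. By the uniform law of large numbers, $\|\widehat f_{\rm SM}-f^*\|_m\ge\|f^*\|_{L^2(Q)}/2$ with probability tending to one. ∎

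**Proof of Corollary 1.** Lemma 1 gives (3) with a constant $B$. Given $\delta>0$, cover $\mathcal F-f^*$ in the sup norm, to accuracy $\delta/\sqrt B$, by finitely many polynomials. Lemma 2 then gives (2) with $A$ independent of $n$. Taking $z=0$ shows that $\mathsf W_\omega^2=O_P(1/(n\omega))$, because $\mathcal A$ is a VC class. Apply Theorem 1 and let $\delta\to0$. ∎

### 4.3 Proof of Theorem 3

**Part (a).** Change coordinates and adjust $\lambda$ so that both norms are Euclidean. One RaT step is then affine, with linear part
$$(I+\eta\gamma\tilde\Sigma^{-1})^{-1}\big(I-\eta(\Sigma+\lambda I)^{-1}\Sigma\big).$$
The first factor has norm below one and the second has norm at most one. The step is therefore a contraction.

**Part (b).** Let $J_S,J_T$ be the subdifferentials of $\frac12\|\cdot\|_S^2$ and $\frac12\|\cdot\|_T^2$. When $y=0$, the teacher's output $v$ and the next iterate $\theta^+$ are uniquely determined by
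$$\Sigma(\theta-v)\in\lambda J_T(v),\qquad\tilde\Sigma(\theta-\eta v-\theta^+)\in\eta\gamma J_S(\theta^+).$$
Suppose first that there are $\theta,v$, $p_S\in J_S(\theta)$ and $p_T\in J_T(v)$ with
$$\langle p_T,\theta\rangle>0>\langle p_S,v\rangle.\tag{8}$$
After scaling $(v,p_T)$ down, we have $\langle p_T,\theta-v\rangle>0$. For small $\epsilon\ge0$, we also have $\langle p_S,-\eta v-\epsilon\theta\rangle>0$.

Whenever $\langle a,b\rangle>0$, the matrix $bb^\top/\langle a,b\rangle+I-aa^\top/|a|^2$ is positive definite and maps $a$ to $b$. We can thus arrange that
$$\Sigma(\theta-v)=\lambda p_T,\qquad\tilde\Sigma(-\eta v-\epsilon\theta)=\eta\gamma(1+\epsilon)p_S .$$
Then $\theta^+=(1+\epsilon)\theta$, and by homogeneity the same holds for every multiple of $\theta$. The choices $\epsilon>0$ and $\epsilon=0$ give the two claims.

It remains to show that if (8) never occurs, the norms are as in part (a). Replacing $\theta$ by $-\theta$ shows that $\langle p_T,\theta\rangle$ and $\langle p_S,v\rangle$ then never have strictly opposite signs. Given $p_T\ne0$, let $v$ maximize $\langle p_T,v\rangle-\frac12\|v\|_T^2$. Then $p_T\in J_T(v)$ and $\langle p_T,v\rangle>0$. For $\theta\perp p_T$, the sign condition implies that $c\mapsto\|\theta+cv\|_S$ is nonincreasing for $c<0$ and nondecreasing for $c>0$.

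So every hyperplane through the origin admits a vector $v\ne0$ such that $\|\theta+cv\|_S\ge\|\theta\|_S$ for all $c$ and all $\theta$ in the hyperplane. In dimension at least three, this property characterizes Hilbert norms, by the Kakutani–James theorem [Jam47].

Choose coordinates in which $p_S=\theta$. The sign condition now forces each $p_T\in J_T(v)$ to be parallel to $v$. Hence $\|\cdot\|_T$ is constant on Euclidean spheres, so it is a multiple of $\|\cdot\|_S$. ∎

### 4.4 Proof of Theorem 4

Put $[u]^2=\|u\|_{L^2}^2+h^{2s}\|u\|_{H^s}^2$. By interpolation, $\|u\|_{H^\alpha}\le Ch^{-\alpha}[u]$ for $0\le\alpha\le s$.

**Comparing the designs.** Let $\alpha=d/2+1/4$. We claim that with high probability,
$$|(P_n-P)(au)|\le C\sqrt{\log n/n}\,\|u\|_{H^\alpha}\quad\text{for all }a\in\mathcal A\cup\{1\},\ u\in H^\alpha .$$
Point evaluations $\delta_x$ are uniformly bounded in the Hilbert space $(H^\alpha)^*$. Symmetrize, and pass to an $n^{-1/2}$-net of $\mathcal A\cup\{1\}$ in $\|\cdot\|_n$ of size $n^C$. For fixed $a$, the norm of $n^{-1}\sum_i\varepsilon_ia(x_i)\delta_{x_i}$ has mean $O(n^{-1/2})$ and bounded differences $O(1/n)$. A union bound controls the expected supremum, and a second use of bounded differences proves the claim. The same argument applies to $Q_m-Q$ and the class $\rho\mathcal A\cup\{1\}$.

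Now $n^{-1/2}\asymp h^{s+d/2}$, $s\ge t+1/2$ and $P(au)=Q(a\rho u)$. Moreover, $H^\alpha$ is an algebra and $\alpha\le t$. With $\epsilon=Ch^{1/4}\sqrt{\log n}$, we obtain, for all $a\in\mathcal A$ and $u\in H^s$,
$$|\langle a,u\rangle_n-\langle a,\rho u\rangle_m|\le\epsilon h^t[u],\tag{9}$$
$$|(P_n-P)u^2|+|(Q_m-Q)u^2|\le\epsilon[u]^2.\tag{10}$$
Lemma 2 gives $\|u\|_n^2\le Ch^{-t}\|u\|_*[u]$. Together with (10), this implies
$$[u]^2\le C\big(h^{-2t}\|u\|_*^2+h^{2s}\|u\|_{H^s}^2\big).\tag{11}$$

**A smooth decomposition of the noise.** We construct $z\in H^s$ such that $\tau=\|w-z\|_{\mathcal A^*}$ satisfies
$$\mathbb E_w\big([z]^2+h^{-2t}\tau^2\big)\le Ch^{2s}.\tag{12}$$
For $j<J$, apply Lemma 3 in the range of $\Pi_{j+1}-\Pi_j$ to the projection of $T_j$, with $q=C_1\sqrt{j+1}$. For large $C_1$, this gives $z_j\in\mathcal V_{j+1}$ with
$$\mathbb E_w\|z_j\|_n^2\le Ch^{2s}4^{-j(s+1)},\qquad\|(\Pi_{j+1}-\Pi_j)w-z_j\|_{\mathcal A^*}\le Ch_j^\nu\sqrt{(j+1)/n}.$$
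Lemma 4 and Dudley's bound give $\mathbb E_w\|(I-\Pi_J)w\|_{\mathcal A^*}^2\le Ch_J^{2\nu}\log n/n\le Ch^{2\nu}/n$.

For $v\in\mathcal V_j$ with $j\le J$, the inverse inequality for splines gives $[v]\le C2^{js}\|v\|_{L^2}$. Since $\epsilon4^{Js}\to0$, inequality (10) then gives $[v]\le C2^{js}\|v\|_n$. In particular, these splines are determined by their source values. Set $z=\Pi_0w+\sum_{j<J}z_j$. Summing the bounds by Minkowski's inequality, and using $h^{2\nu}/n\asymp h^{2s+2t}$, proves (12).

**A weighted Lyapunov function.** Let $f_0=f^*+z$ and $u^k=f^k-f_0$. Define
$$V_k=\langle u^k,\rho u^k\rangle_m,\qquad S_k=h^{2s}\|u^k\|_{H^s}^2,\qquad\mathcal E^2=h^{-2t}\tau^2+h^{2s}\|f_0\|_{H^s}^2 .$$
Test the student's optimality equation against $\rho u^{k+1}$. By Young's inequality,
$$V_{k+1}\le Q_m\big(\rho(u^k-\eta g^k)^2\big)-2\eta h^{2s+2t}\langle f^{k+1},\rho u^{k+1}\rangle_{H^s}.$$

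The teacher receives $u^k-(w-z)$. Using (1), (9) and $\eta\rho\le\kappa$, the first term on the right is at most
$$V_k-\eta\kappa\|u^k\|_*^2+C\big(\tau^2+\epsilon^2h^{2t}[u^k]^2\big).$$
For the second term, Leibniz's rule, the bound $\rho\ge\Lambda^{-2}$ and interpolation give the Gårding inequality
$$\langle f_0+u,\rho u\rangle_{H^s}\ge c\|u\|_{H^s}^2-C\|u\|_{L^2}^2-C\|f_0\|_{H^s}^2 .$$
Therefore, for a constant $c_2>0$ and some $\epsilon'\to0$,
$$h^{-2t}(V_{k+1}-V_k)\le-c_2\big(h^{-2t}\|u^k\|_*^2+S_{k+1}\big)+\epsilon'\big([u^k]^2+[u^{k+1}]^2\big)+C\mathcal E^2 .$$

Set $V_k'=V_k+h^{2t}(c_2S_k-\epsilon'[u^k]^2)$. By (10), $[u^k]^2\asymp V_k+S_k$, so $V_k/2\le V_k'\le C[u^k]^2$ for large $n$. Using (11),
$$h^{-2t}(V'_{k+1}-V'_k)\le-c_2\big(h^{-2t}\|u^k\|_*^2+S_k\big)+2\epsilon'[u^k]^2+C\mathcal E^2\le-cV_k'+C\mathcal E^2 .$$
Since $f^0=0$, we have $V_0'\le C(1+[z]^2)$. Thus every $k\ge Ch^{-2t}\log n$ satisfies
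$$\|f^k-f^*\|_m^2\le C\big(h^{2s}+[z]^2+h^{-2t}\tau^2\big).$$
Inequality (12) completes the proof. ∎

## 5 Discussion

Residual feedback attains optimal nonparametric rates with a teacher that cannot approximate the regression function at any sample size. In our bound, the student and teacher interact through the cost of expressing the student's errors in the teacher's atoms, and through the noise admitted at that cost. The unrelaxed iteration also depends on the geometry of the shift, while relaxation reduces this dependence to the single number $B$.

Several questions remain open. Theorem 1 is an upper bound, and we have shown it to be sharp only for the classes in Theorem 2. In particular, it does not recover the faster rates found in [YW26a] under benign shifts. Our tuning uses the smoothness $s$, and we treat only the squared loss. Finally, we do not know the least regularity of the density ratio for which Theorem 4 holds.
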